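# Pure or Unstable on an Interval: A Smoothness Threshold for Strong Stackelberg Commitments in Gaussian Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bulinski, White and Nguyen showed that in a generic finite game the optimal commitment is either pure or *unstable*, meaning that the follower has a second best reply which hurts the leader. We ask whether this is an artefact of discrete actions. Let the leader randomize over finitely many actions, let the follower choose from an interval, and let the utilities be Matérn-type Gaussian processes of smoothness $\nu$. For $\nu<2$, the optimal commitment is almost surely either pure and stable or impure and unstable, even when the utilities are continuously differentiable. For Matérn games with $\nu>2$, it is impure and stable with positive probability. For $\nu<2$ we also bound the probability that an impure optimum has gap at most $\Delta$ by a power of $\Delta$, uniformly over closed action sets. In a linear model with $1<\nu<2$, the best exponent is $2-\nu$. For multidimensional follower actions, the threshold is again $2$ if the leader has two actions, and the dichotomy holds for $\nu<3/2$ in general. The case $\nu=2$ is left open.

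## 1 Introduction

In a Stackelberg game the leader announces a mixed strategy and the follower plays a best reply. The Strong Stackelberg Equilibrium (SSE) resolves the follower's ties in the leader's favour. In finite games it is computable by linear programming [7], and its value generically does not depend on the tie-breaking rule [16].

The optimal commitment itself is more delicate. Bulinski, White and Nguyen [5] call an SSE *unstable* if another best reply pays the leader less. They prove that, in almost every finite game, the SSE is unstable exactly when it requires randomization. In related work on finite games, Muthukumar and Sahai [13] show that such ties are costly when the commitment is observed through samples. Kamenica and Lin [9] link randomization to receiver indifference in generic persuasion problems, and stress that their analysis relies on finiteness.

A follower often chooses a quantity, a price or an effort level. The proof in [5] then breaks down, since it rests on the extreme points of finitely many polytopes. The conclusion can break down too, because a strictly concave follower is never indifferent. Placing that follower on a grid creates ties, but only between neighbouring actions. It is therefore natural to ask whether instability survives in the continuum.

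**Main results.** We answer this for Gaussian games whose roughness is measured by a parameter $\nu$ (Definition 2.3). Suppose the follower's action is one-dimensional. Theorem 2.4 shows that the dichotomy holds almost surely for $\nu<2$, and Theorem 2.5 shows that it fails in Matérn games with $\nu>2$. Thus the common Matérn models $\nu=3/2$ and $\nu=5/2$ lie on opposite sides of the threshold. Theorem 2.6 gives, for $\nu<2$, a bound on the gap that does not deteriorate as the action set is refined. Theorem 2.7 finds the exact exponent in a linear model with $1<\nu<2$. In higher dimensions our positive results require either two leader actions or $\nu<3/2$.

**Applications to satisfaction games.** In [5], stability is shown to imply, generically, that a satisficing follower is no worse for the leader than a maximizing one. In Matérn games on an interval, this implication holds for $\nu<2$ and fails for $\nu>2$.

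**Related work.** Mirrlees [10] showed by example that a principal's optimum can occur where the agent's reply jumps. Jongen and Shikhman [8] describe such jumps in generic smooth bilevel problems. For smooth utilities a tie at the optimum is one possibility among others, whereas Theorem 2.4 forces a tie at every impure optimum. Rough Gaussian payoff models are used in economics, for example in [6].

The maximizer of a rough random function under a varying linear tilt is also studied in Burgers turbulence [14, 2, 11]. For Brownian initial velocity it is a pure jump process with independent increments [2]. That work suggests the mechanism here, although we have no Markov structure and do not use its results. Our main tool adapts the isolation idea of [12, 1], in which one varies a single random coefficient with the others held fixed.

## 2 Background and statement of new results

### 2.1 Basic setup: games with a compact set of replies

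Fix $N\ge2$, $d\ge1$ and $Q=[0,1]^d$. The leader's actions are $1,\dots,N$, and the mixed strategies form the simplex $X\subset\mathbb R^N$. The follower chooses from a nonempty closed set $S_F\subseteq Q$. A *game* is a pair $G=(A,B)$ of continuous maps $Q\to\mathbb R^N$, with
$$u_L(x,t)=x\cdot A(t),\qquad u_F(x,t)=x\cdot B(t).$$
We write $|\cdot|$ for the Euclidean norm, $e_i$ for the standard basis vectors, and $\mathbf 1=(1,\dots,1)$. Let $BR(x)$ be the set of maximizers of $u_F(x,\cdot)$ on $S_F$. Its graph $\Gamma=\{(x,t):t\in BR(x)\}$ is compact.

**Definition 2.1.** An **SSE** is a maximizer $(x^*,t^*)$ of $u_L$ on $\Gamma$. Its value is denoted $\mathcal H=\mathcal H(u_L,u_F)$. It is **pure** if $x^*$ is a vertex of $X$, and **impure** otherwise. Following [5], its **gap** is
$$\mathcal H-\min_{t\in BR(x^*)}u_L(x^*,t).$$
The SSE is **stable** if the gap is zero and **unstable** otherwise.

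Allowing the follower to randomize would change neither $\mathcal H$ nor the gap.

### 2.2 Background: generic finite games and Gaussian games

**Theorem 2.2** ([5, Theorem 2.6]). *For Lebesgue almost every bimatrix game, the optimal leader strategy is unique, and is either pure and stable or impure and unstable.*

We replace Lebesgue measure by Gaussian measures, and use three standard facts [3] about a Gaussian random element $G$ of a separable Banach space.

* **(F1)** If $\varphi\neq0$ lies in the Cameron–Martin space and has norm $\|\varphi\|$ there, then $G=G_0+\zeta\varphi/\|\varphi\|$, where $\zeta$ is standard normal and independent of $G_0$.
* **(F2)** A measurable seminorm of $G$ that is almost surely finite has finite expectation.
* **(F3)** If $G$ is centred, its support is the closure of its Cameron–Martin space.

**Definition 2.3.** A **Gaussian game of smoothness $\nu>0$** is a Gaussian random element $G=(A,B)$ of $C(Q,\mathbb R^{2N})$, with any mean, such that:

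* **(G1)** almost surely, $G$ belongs to the Hölder class $C^\gamma$ for every $\gamma<\nu$;
* **(G2)** its Cameron–Martin space contains $(e_i,0)$ for $i\le N$ and $(t_k\mathbf 1,0)$ for $k\le d$;
* **(G3)** its Cameron–Martin space contains $(0,\psi\mathbf 1)$ for every $\psi\in C_c^\infty(\mathbb R^d)$, with norm at most a constant times the Sobolev norm $\|\psi\|_{H^{\nu+d/2}}$.

The *Matérn process* of smoothness $\nu$ is the centred stationary Gaussian process with spectral density proportional to $(1+|\xi|^2)^{-\nu-d/2}$. On $Q$ its paths are $C^\gamma$ for all $\gamma<\nu$, and its Cameron–Martin space is the restriction of $H^{\nu+d/2}(\mathbb R^d)$; see [15]. This gives two basic examples.

1. The **Matérn game**, in which all $2N$ coordinates of $G$ are independent Matérn processes.
2. Any fixed $C^\infty$ game, after adding $\sigma(\theta_i+\lambda\cdot t)$ to $A_i(t)$ and $\sigma Z(t)$ to every $B_i(t)$. Here $\sigma>0$ is arbitrary, $\theta$ and $\lambda$ are standard normal vectors, $Z$ is a Matérn process, and the three are independent.

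In the second example the follower's only randomness is a small cost attached to each action.

### 2.3 Stability properties of Gaussian games

Our positive results assume that
$$\nu<2\ \text{ and }\ (d=1\text{ or }N=2),\qquad\text{or}\qquad \nu<3/2. \tag{H}$$

**Theorem 2.4.** *Consider a Gaussian game of smoothness $\nu$ satisfying (H), and fix a nonempty closed set $S_F\subseteq Q$. Almost surely the SSE is unique, and one of the following holds:*

1. *it is pure and stable;*
2. *it is impure and unstable.*

Any fixed commitment almost surely has just one best reply (Lemma 5.2), so ties occupy a null subset of $X$. The theorem says that an impure optimum lands in this subset.

Uniqueness of the SSE holds for every $\nu$, but the dichotomy does not.

**Theorem 2.5.** *For any $N\ge 2$ and $d\ge1$, consider the Matérn game with $\nu>2$. There is an event of positive probability on which:*

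1. *the SSE for $S_F=Q$ is impure and stable;*
2. *if $d=1$, then for every $M\ge100$ the SSE for $S_F=\{0,1/M,\dots,1\}$ is impure and has gap at most $2/M$.*

### 2.4 Quantifying the gap uniformly in the action set

Let $\pi(\Delta)$ be the probability that the SSE is impure and has gap at most $\Delta$. For finite games with independent uniform leader payoffs, [5, Theorem 2.8] gives $\pi(\Delta)=O(\Delta)$, with a constant that depends on $|S_F|$. The next bound applies with the same constants to all grids and to the continuum.

**Theorem 2.6.** *For a Gaussian game of smoothness $\nu$ satisfying (H), there are $C,\alpha>0$ such that*
$$\pi(\Delta)\le C\Delta^{\alpha}$$
*for every $\Delta>0$ and every nonempty closed $S_F\subseteq Q$.*

By Theorem 2.5, no such bound holds for the Matérn game with $\nu>2$. To see how it degenerates, consider the **linear game**. Here $N=2$, $d=1$, and, with $\theta_i,\lambda,Z$ as in the second example,
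$$A_i(t)=\theta_i+\lambda t,\qquad B_1(t)=t+Z(t),\qquad B_2(t)=Z(t).$$

**Theorem 2.7.** *Consider the linear game with $1<\nu<2$. For each $\varepsilon>0$ there is $C$ such that $\pi(\Delta)\le C\Delta^{2-\nu-\varepsilon}$ for all $0<\Delta\le1$ and all nonempty closed $S_F\subseteq[0,1]$. For $S_F=[0,\tfrac12]\cup\{1\}$,*
$$\pi(\Delta)=\Delta^{2-\nu+o(1)}\qquad\text{as }\Delta\to0 .$$

## 3 Applications to satisfaction games

Given a threshold $U$, let $\widetilde u_F(x,t)=\sum_{i:B_i(t)\ge U}x_i$ be the follower's probability of being satisfied. Let $\mathcal H(u_L,\widetilde u_F)$ be the supremum of $u_L$ over the corresponding best-reply graph. White, Nguyen and Nguyen [17] proposed the inequality
$$\mathcal H(u_L,u_F)\le\mathcal H(u_L,\widetilde u_F). \tag{1}$$
It is shown in [5] that (1) can fail, but holds for generic finite games with a stable SSE.

**Corollary 3.1.** *Under the assumptions of Theorem 2.4, almost surely stability of the SSE implies (1) for every $U$. In the Matérn game with $\nu>2$ and $S_F=Q$, with positive probability the SSE is stable and (1) fails for $U=-1/16$.*

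*Proof.* By Theorem 2.4, a stable SSE is almost surely of the form $(e_i,t^*)$. We conclude as in [17, 5]. Thresholding is monotone, so $t^*$ remains a best reply to $e_i$, which gives (1). The second assertion is proved in Section 7. ∎

## 4 An example illustrating Theorem 2.4

In the linear game put $p=x_1$ and $\theta=\theta_1-\theta_2$. Up to an additive constant,
$$u_L=\theta p+\lambda t,\qquad u_F=pt+Z(t). \tag{2}$$

First replace $Z$ by the smooth function $-t^3/3$ on $[0,1]$. The unique reply is $t=\sqrt p$. Whenever $0<\lambda<-2\theta$, the optimum is interior and stable. At that optimum, the direct gain from changing $p$ is cancelled by the movement of the reply.

This cancellation requires the reply to move at least linearly in $p$. For a Matérn process with $1<\nu<2$, Section 6 shows that the reply has right derivative zero at almost every $p$. One therefore expects the leader to keep moving until a jump is reached.

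This is only motivation, since the optimal $p$ need not be a typical point. The proof has to control the reply at the point that the leader selects.

## 5 Proof of Theorem 2.4 and Theorem 2.6

For $(x,t)\in\Gamma$, call $\delta(x,t)=\mathcal H-u_L(x,t)\ge0$ the *deficit*. When the SSE is unique, let $S$ be the support of $x^*$. Constants $C$ may depend on the law of $G$, but never on $S_F$. The events below are built from projections of Borel sets and are universally measurable.

### 5.1 Perturbing the leader

The first lemma quantifies the standard fact that a generic linear tilt produces quadratic growth at an optimum.

**Lemma 5.1.** *Let $Y$ be compact, and let $f:Y\to\mathbb R$ and $z:Y\to[0,1]$ be continuous. Put $H(\theta)=\max_Y(f+\theta z)$ and $\delta_\theta=H(\theta)-f-\theta z$. Given $L>0$, for all $\theta$ outside a set of Lebesgue measure at most $13/L$, every maximizer $y^*$ satisfies*
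$$(z-z(y^*))^2\le L\delta_\theta,\qquad\text{and}\qquad z\le L\delta_\theta\ \text{ if }z(y^*)=0 .$$

*Proof.* The function $H$ is convex with slopes in $[0,1]$, so $H''$ is a measure of mass at most one. By the Hardy–Littlewood maximal inequality, outside a set of measure $12/L$ we have $H''([\theta-s,\theta+s])\le Ls/2$ for all $s>0$. For such $\theta$, the derivative $H'(\theta)$ exists and equals $z(y^*)$. For all $y\in Y$ and $s\in\mathbb R$,
$$H(\theta)-\delta_\theta(y)+sz(y)\le H(\theta+s)\le H(\theta)+sz(y^*)+Ls^2/4 .$$
Taking $s=2(z(y)-z(y^*))/L$ gives the first inequality.

If $z(y^*)=0$, then $\theta$ minimizes $H$. The set of minimizers is then $\mathbb R$ or a half-line $(-\infty,\theta_0]$. In the latter case we also discard $[\theta_0-1/L,\theta_0]$. For the remaining $\theta$ we have $H(\theta+1/L)=H(\theta)$, which gives the second inequality. ∎

**Lemma 5.2.** *Under (G2), with probability at least $1-C/L$ the SSE is unique and*
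$$|x-x^*|^2+|t-t^*|^2\le L\,\delta(x,t),\qquad \sum_{i\notin S}x_i\le L\,\delta(x,t)\qquad\text{for all }(x,t)\in\Gamma. \tag{3}$$
*In particular, the SSE is almost surely unique. Under (G3), for each fixed $x$ the set $BR(x)$ is almost surely a singleton.*

*Proof.* Apply (F1) in each of the $N+d$ directions in (G2). Such a direction leaves $\Gamma$ unchanged and adds a Gaussian multiple of $x_i$ or $t_k$ to $u_L$. Condition on $G_0$ and apply Lemma 5.1 with $Y=\Gamma$ and with $L/(N+d)$ in place of $L$. Since Gaussian densities are bounded, each exceptional event has probability at most $C/L$. Summing the resulting inequalities gives (3), which forces uniqueness.

For the last assertion, argue in the same way with $Y=S_F$ and the objective $u_F(x,\cdot)$. The required directions $(0,t_k\mathbf 1)$ are supplied by (G3). ∎

### 5.2 Perturbing the follower

Suppose the SSE is unique. For $(x',t')\in\Gamma$ define
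$$J(x',t')=\max\Big\{(x-x')\cdot\big(B(t)-B(t')\big):\ (x,t)\in\Gamma,\ |t-t^*|\le|t'-t^*|,\ \delta(x,t)\le\delta(x',t')\Big\}.$$
The maximum is over a compact set containing the SSE. Our main probabilistic tool says that $J$ is rarely much smaller than $|t'-t^*|^\nu$.

**Proposition 5.3.** *Suppose that $G$ is Gaussian, satisfies (G3), and almost surely has a unique SSE. For $0<r\le1/2$ and $\omega>0$,*
$$\mathbb P\big(\exists (x',t')\in\Gamma:\ 3r\le|t'-t^*|\le6r,\ J(x',t')\le\omega\big)\le C\big(\omega r^{-\nu}\log(1/r)+r\big).$$
*Here $C$ depends only on $d$, $\nu$ and the constant in (G3).*

*Proof.* Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $\{|t|\le1\}$ and $0$ on $\{|t|\ge2\}$. Let $\mathcal C$ be a maximal $r$-separated subset of $Q$. For $c\in\mathcal C$ put $\psi_c(t)=\psi((t-c)/r)$, and define two sets of games:

* $E_c$ consists of the games that have a unique SSE, with $|t^*-c|\le r$, and a pair $(x',t')$ as in the statement.
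* $F_c$ consists of the games in which every SSE has its reply within $2r$ of $c$.

The event to be bounded is covered by the $E_c$. By volume comparison, a game belongs to at most $5^d$ of the $F_c$.

Fix $c$ and write $G^b=(A,B^b)$, where $B^b=B+b\psi_c\mathbf 1$. For $b\ge0$ we have two monotonicity properties:

(i) if $(x,t)\in\Gamma(G)$ and $\psi_c(t)=1$, then $(x,t)\in\Gamma(G^b)$;

(ii) if $(x,t)\in\Gamma(G^b)$ and $\psi_c(t)=0$, then $(x,t)\in\Gamma(G)$.

*Claim 1: if $G\in E_c$ and $b\ge0$, then $G^b\in F_c$.* By (i), the value of $G^b$ is at least that of $G$. An SSE of $G^b$ whose reply is farther than $2r$ from $c$ would therefore, by (ii), be a second SSE of $G$.

*Claim 2: if $G,G^b\in E_c$ and $b\ge0$, then $b\le\omega$.* Let $(x,t)$ be the SSE of $G$. Let $(x^*,t^*)$ be the SSE of $G^b$, and let $(x',t')$ witness $G^b\in E_c$.

Since $|t'-c|\ge2r$, property (ii) puts $(x',t')$ in $\Gamma(G)$. Hence $u_L(x,t)\ge u_L(x',t')$. Also $(x,t)\in\Gamma(G^b)$ by (i), and $|t-t^*|\le2r$. So $(x,t)$ is admissible in the definition of $J(x',t')$ for the game $G^b$.

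Now $t$ is a best reply to $x$ in $G$, and $t'$ is a best reply to $x'$ in $G^b$. Therefore
$$x\cdot(B^b(t)-B^b(t'))\ge b,\qquad x'\cdot(B^b(t)-B^b(t'))\le0 .$$
Subtracting gives $b\le J(x',t')\le\omega$, as claimed.

Next apply (F1) with $\varphi=(0,\psi_c\mathbf 1)$. By (G3) and scaling, $\|\varphi\|\le Cr^{-\nu}$. Condition on $G_0$, and suppose that the set of values of $\zeta$ for which $G\in E_c$ is nonempty. By Claim 2 this set has diameter at most $C\omega r^{-\nu}$. Let $z_0$ be its infimum. By Claim 1, $G\in F_c$ whenever $\zeta>z_0$.

The standard normal density at $z$ is at most $(1+\max(z,0))\,\mathbb P(\zeta>z)$. Hence, for any $z_1>0$,
$$\mathbb P(G\in E_c,\ \zeta\le z_1\mid G_0)\le C\omega r^{-\nu}(1+z_1)\,\mathbb P(G\in F_c\mid G_0).$$
Take $z_1=\sqrt{2(d+1)\log(1/r)}$, so that $\mathbb P(\zeta>z_1)\le r^{d+1}$. Take expectations and sum over $c$, using $\sum_c\mathbb P(G\in F_c)\le5^d$ and $|\mathcal C|\le Cr^{-d}$. ∎

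**Corollary 5.4.** *Under the same assumptions, let $0<\varepsilon<1$ and $L\ge2$. With probability at least $1-C_\varepsilon L^{-\varepsilon/2}$,*
$$J(x',t')\ge|t'-t^*|^{\nu+\varepsilon}\qquad\text{for all }(x',t')\in\Gamma\text{ with }0<|t'-t^*|\le1/L. \tag{4}$$

*Proof.* Sum Proposition 5.3 over dyadic $r\le1/(3L)$, with $\omega=(6r)^{\nu+\varepsilon}$. ∎

### 5.3 Regular games

For the rest of this section, $G$ is a Gaussian game satisfying (H). Choose $\gamma\in(0,\nu)$ and $\varepsilon\in(0,1)$ such that
$$\nu+2\varepsilon\le\beta+\gamma/2,\qquad\text{where }\beta=\min(\gamma,1). \tag{5}$$
We can and do take $\gamma\le1$ when $\nu<3/2$, and $\gamma>1$ when $3/2\le\nu<2$.

For $L\ge2$, call a game **$L$-regular** if its SSE is unique, (3) and (4) hold, and each $F\in\{A,B\}$ satisfies, on $Q$,
$$|F(t)|\le L,\qquad |F(t)-F(s)|\le L|t-s|^{\beta},\qquad |F'(t)-F'(s)|\le L|t-s|^{\gamma-1}\ \text{ if }\gamma>1 .$$
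By (G1), (F2), Lemma 5.2 and Corollary 5.4, $G$ is $L$-regular with probability at least $1-CL^{-\varepsilon/2}$.

In an $L$-regular game, (3) shows that each pair $(x,t)$ admissible for $J(x',t')$ has $|x-x'|\le2\sqrt{L\delta(x',t')}$. Consequently
$$J(x',t')\le4L^{3/2}\,\delta(x',t')^{1/2}\,|t'-t^*|^{\beta}. \tag{6}$$

For $\nu\ge3/2$ we also need to know that the leader is not nearly indifferent between rows at $t^*$.

**Lemma 5.5.** *Let $3/2\le\nu<2$. There is $K_1$ such that, outside an event of probability $C/L$, if $G$ is $L$-regular then*
$$|A_i(t^*)-A_j(t^*)|\ge L^{-K_1}\qquad\text{for all }i\ne j. \tag{7}$$

*Proof.* Fix $i\neq j$. Use (F1) to write $G=G_0+\theta(e_i,0)$, and condition on $G_0$. Let $\Theta$ be the set of $\theta$ for which the game is $L$-regular. For $\theta\in\Theta$, let $q(\theta)$ be the value of $A_i(t^*)-A_j(t^*)$ in that game.

Take $\theta,\theta'\in\Theta$ with $\eta=|\theta-\theta'|\le L^{-2}$, and with SSEs $(x^*,t^*)$ and $(x',t')$ respectively. The two games have the same $\Gamma$. Measure deficits in the game $\theta$. Optimality of $(x',t')$ at $\theta'$, together with (3), gives
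$$\delta(x',t')\le\eta|x'_i-x^*_i|\le\eta\sqrt{L\delta(x',t')}.$$
Thus $\delta(x',t')\le L\eta^2$, and $R:=|t'-t^*|\le L\eta\le1/L$. By (4) and (6),
$$R\le(4L^2\eta)^{1/(\nu+\varepsilon-1)} .$$
The exponent exceeds $1$. So there is a constant $K\ge2$ such that $2LR\le\eta/2$ whenever $\eta\le\ell:=L^{-K}$. For such $\eta$,
$$|q(\theta)-q(\theta')|\ge\eta-2LR\ge\eta/2 .$$

It follows that $\{\theta\in\Theta:|q(\theta)|\le\ell/L\}$ meets each interval of length $\ell$ in a set of diameter at most $4\ell/L$. A Gaussian density is bounded and unimodal, so this set has probability at most $C/L$. Take $K_1=K+1$ and sum over $i,j$. ∎

### 5.4 The geometric step

**Proposition 5.6.** *Assume (H). There is $K_2$ such that the following holds. If an $L$-regular game has an impure SSE, and satisfies (7) in case $\nu\ge3/2$, then its gap is at least $L^{-K_2}$.*

*Proof.* Write $f\lesssim g$ if $f\le L^Kg$ for a constant $K$ depending only on $\nu,\gamma,\varepsilon$. Since $L\ge2$, this notation absorbs numerical factors.

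Let
$$T=\{v\in\mathbb R^N: v\cdot\mathbf 1=0,\ v_i=0\text{ for }i\notin S\}.$$
This space is nonzero because $x^*$ is impure. Let $P$ be the orthogonal projection onto $T$, and put $a=PA(t^*)$. For $0<h<\min_{i\in S}x^*_i$ define
$$V=\{v\in T:|v|\le h,\ v\cdot a\ge0\},\qquad \Gamma_h=\{(x,t)\in\Gamma:x-x^*\in V\}.$$
Then $x^*+V\subset X$, and $V$ contains a vector of length $h$.

Choose $(x',t')\in\Gamma_h$ maximizing $|t'-t^*|$, and call the maximum $R$. For $(x,t)\in\Gamma_h$ we have $x\cdot A(t^*)\ge\mathcal H$, so
$$\delta(x,t)\le x\cdot(A(t^*)-A(t))\le LR^\beta. \tag{8}$$
Uniqueness of the SSE therefore forces $R>0$. By compactness, as $h\downarrow0$ the number $R$ decreases to $D=\max_{t\in BR(x^*)}|t-t^*|$. By (3), the gap is at least $D^2/L$. It thus suffices to prove $R\gtrsim1$ uniformly in $h$.

We may assume $R\le1/L$. We will show that
$$J(x',t')\lesssim R^{\beta+\gamma/2}. \tag{9}$$
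Together with (4) and (5), this gives $R^{\nu+\varepsilon}\lesssim R^{\nu+2\varepsilon}$, and hence $R\gtrsim1$.

*Case 1: $\nu<3/2$.* Here $\beta=\gamma$, and (9) follows from (6) and (8).

In the remaining cases $\beta=1<\gamma<2$, and (7) gives $|a|\gtrsim1$. Let $(y,s)$ attain the maximum defining $J(x',t')$, and put $w=y-x'$. Both $(y,s)$ and $(x',t')$ have deficit in $[0,LR]$ and reply within $R$ of $t^*$. Hence $|w\cdot A(t^*)|\le3LR$. Since $w\cdot\mathbf 1=0$ and $x'$ is supported in $S$, we also have $|w-Pw|\le2\sum_{i\notin S}y_i$. Using (3) and the identity $w\cdot a=Pw\cdot A(t^*)$, we obtain
$$|w|\lesssim R^{1/2},\qquad |w-Pw|\lesssim R,\qquad |w\cdot a|\lesssim R. \tag{10}$$

*Case 2: $N=2$.* Now $w$ is a multiple of $a$, so $|w|\lesssim R$. Thus $J(x',t')\le2LR|w|\lesssim R^2$, which implies (9).

It remains to treat $d=1$. Put $m=x^*\cdot A'(t^*)$ and $\kappa=Lh+LR^{\gamma-1}$. Taylor expansion in (8) gives
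$$\delta(x,t)\le-m(t-t^*)+\kappa|t-t^*|\qquad\text{on }\Gamma_h. \tag{11}$$

*Case 3: $d=1$ and $|m|\le\kappa$.* Then $\delta\le2L(hR+R^\gamma)$ on $\Gamma_h$. Applying (3) to a pair with $|x-x^*|=h$ gives $h^2\le2L^2(hR+R^\gamma)$. Hence $h\lesssim R^{\gamma/2}$, and so $\delta(x',t')\lesssim R^\gamma$. Now (6) gives (9).

*Case 4: $d=1$ and $|m|>\kappa$.* After reflecting the interval we may assume $m>\kappa$. We first show that $n=PB'(t^*)$ is nearly parallel to $a$.

Let $0\neq v\in V$ and $t\in BR(x^*+v)$. This pair has positive deficit, so (11) forces $t<t^*$. The best-reply inequalities at $x^*$ and at $x^*+v$ give
$$0\le v\cdot(B(t)-B(t^*))\le-|t-t^*|\,v\cdot n+L|v|\,|t-t^*|^\gamma .$$
Therefore $v\cdot n\le L|v|R^{\gamma-1}$ for all $v\in V$.

Write $n=\mu a+n_\perp$ with $n_\perp\cdot a=0$. Small positive multiples of $n_\perp$ lie in $V$, so $|n_\perp|\le LR^{\gamma-1}$. Also $|\mu|\le L/|a|\lesssim1$. By (10),
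$$|w\cdot B'(t^*)|\le|\mu||w\cdot a|+|w||n_\perp|+L|w-Pw|\lesssim R+R^{\gamma-1/2}.$$
Expanding $B(s)$ and $B(t')$ at $t^*$, we conclude that
$$J(x',t')\le2R\,|w\cdot B'(t^*)|+2L|w|R^\gamma\lesssim R^2+R^{\gamma+1/2}\lesssim R^{1+\gamma/2}.$$
This proves (9) in the last case. ∎

*Proof of Theorem 2.6.* By Section 5.3, outside an event of probability $CL^{-\varepsilon/2}$ the game is $L$-regular and satisfies (7) when required. For small $\Delta$, choose $L\ge2$ with $L^{-K_2}=2\Delta$. Proposition 5.6 then gives $\pi(\Delta)\le C\Delta^{\varepsilon/(2K_2)}$. Enlarging $C$ covers all other $\Delta$. ∎

*Proof of Theorem 2.4.* By Lemma 5.2, almost surely the SSE is unique and each of the $N$ pure strategies has a unique best reply. A pure SSE is therefore stable. Letting $\Delta\to0$ in Theorem 2.6 shows that an impure stable SSE has probability zero. ∎

## 6 Proof of Theorem 2.7

We use the notation (2).

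### 6.1 The upper bound

Let $0<\varepsilon<2-\nu$ and condition on the leader's utility. Almost surely $\theta\lambda\ne0$ and the conditional game satisfies the hypotheses of Proposition 5.3, with a fixed constant in (G3).

Let $t'\in BR(p^*)$ be farthest from $t^*$, at distance $D$. The gap equals $|\lambda|D$. Every pair $(p,t)$ admissible for $J(p^*,t')$ has $|\theta||p-p^*|\le2|\lambda|D$, so
$$J(p^*,t')\le4|\lambda/\theta|D^2.$$
Sum Proposition 5.3 over dyadic $r\le\rho/3$, with $\omega=144|\lambda/\theta|r^2$. For $\rho\le1$ this gives
$$\mathbb P(0<D\le\rho\mid\theta,\lambda)\le C(1+|\lambda/\theta|)\,\rho^{2-\nu-\varepsilon},$$
and the same bound is trivial for $\rho>1$.

By Theorem 2.4, an impure SSE almost surely has $D>0$. Take $\rho=\Delta/|\lambda|$ and use $\min(1,u)\le u^{1-\varepsilon}$. The resulting negative powers of $|\theta|$ and $|\lambda|$ are integrable, so
$$\pi(\Delta)\le C\Delta^{(2-\nu-\varepsilon)(1-\varepsilon)}.$$
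Since $\varepsilon$ is arbitrary, the upper bound follows.

### 6.2 The lower bound

Let $S_F=[0,\frac12]\cup\{1\}$ and fix $1<\beta_1<1/(\nu-1)<\beta_2$. Let $f(p)$ be the maximum of $pt+Z(t)$ over $[0,\frac12]$, and let $\tau(p)$ be the smallest maximizer. The function $\tau$ is nondecreasing and left-continuous.

*Step 1: the speed of the reply.* We claim that almost surely, for almost every $p$,
$$\tau(p+h)-\tau(p)\le h^{\beta_1}\qquad\text{for all sufficiently small }h>0. \tag{12}$$
Fix $p$ and consider an auxiliary game with action set $[0,\frac12]$. The leader chooses a probability $h$ and receives $-h$, while the follower receives $(p+h)t+Z(t)$. This game satisfies (G3). By the last assertion of Lemma 5.2, its SSE $(0,\tau(p))$ is almost surely unique, and then $R=\tau(p+h)-\tau(p)\to0$ as $h\downarrow0$.

In this game $J(h,\tau(p+h))\le2hR$. Letting $L\to\infty$ in Corollary 5.4, almost surely $R^{\nu-1+\varepsilon}\le2h$ for all small $h$. Taking $\varepsilon$ small and applying Fubini's theorem proves (12).

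From now on we work on the event that $\theta>0$, $|\lambda|\le1$, $\kappa:=-\lambda/\theta\in[2,3]$, and
$$Z(\tfrac1{12})>Z(t)+1\qquad\text{for all }t\in\{0\}\cup[\tfrac16,\tfrac12].$$
This event has positive probability by (F3). On it, $\tau(p)\in(0,\frac16)$ for $p\in[0,1]$, so $Z'(\tau(p))=-p$. Since $Z'$ is Hölder continuous with exponent $1/\beta_2$, there is a random $c_1>0$ with
$$\tau(p')-\tau(p)\ge c_1(p'-p)^{\beta_2}\qquad(0\le p<p'\le1). \tag{13}$$

*Step 2: the role of action $1$.* Apply (F1) to $Z$ along a smooth function that vanishes on $[0,\frac12]$ and equals $1$ at $t=1$. Condition on $Z_0,\theta,\lambda$. This fixes $f$ and $\tau$, while $Z(1)$ remains a nondegenerate Gaussian variable.

The function $f(p)-p$ has slopes in $[-1,-\frac12]$. Hence the solution $q$ of $f(q)-q=Z(1)$ has a conditional density bounded below on $[0,1]$. Action $1$ is not a best reply for $p<q$, and is the only best reply for $p>q$.

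Put $g(p)=p-\kappa\tau(p)$. In units of $\theta$, action $1$ pays the leader at most $-1$, whereas $g(0)\ge-\frac12$. So when $q\in(0,1)$, the optimal commitments are the maximizers of $g$ on $[0,q]$.

*Step 3: records of $g$.* The function $g$ is upper semicontinuous, and $g(p')\le g(p)+p'-p$ for $p'\ge p$. Its running maximum $\bar g(p)=\max_{[0,p]}g$ is therefore nondecreasing and $1$-Lipschitz.

Let $\Lambda=\{p\in[0,1]:g(p)=\bar g(p)\}$, a closed set. Off $\Lambda$, the function $\bar g$ is locally constant. By (12), $\bar g'=1$ almost everywhere on $\Lambda$. Writing $|\cdot|$ also for Lebesgue measure, we get
$$|\Lambda|=\bar g(1)-\bar g(0)\ge g(1)-g(0)\ge\tfrac12,$$
and, for $p<p'$ in $\Lambda$,
$$\big|[p,p']\setminus\Lambda\big|=\kappa\,(\tau(p')-\tau(p)). \tag{14}$$

Choose $h_0>0$ and a set $\Lambda_0\subseteq\Lambda\cap(0,1)$ of measure at least $\frac14$ on which (12) holds for all $h\le h_0$. Divide $[0,1]$ into $k$ intervals of length $h=1/k\le h_0$. At least $k/8$ of them meet $\Lambda_0$ in measure at least $h/8$. In each of these, choose $p<p'$ in $\Lambda_0$ with $p'-p\ge h/9$.

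Suppose $q\in[p,p']\setminus\Lambda$ for one of these pairs. The largest maximizer of $g$ on $[0,q]$ then lies in $[p,q)$. It is impure, and all its best replies lie in $[\tau(p),\tau(p')]$. By (12), its gap is at most $h^{\beta_1}$.

By (13) and (14), the set of such $q$ has measure at least $c_2h^{\beta_2-1}$, where $c_2>0$ is random but independent of $k$. Step 2, almost sure uniqueness of the SSE, and Fatou's lemma now give
$$\liminf_{k\to\infty}\ k^{\beta_2-1}\,\pi(k^{-\beta_1})>0 .$$
Since $\pi$ is monotone, $\pi(\Delta)\ge c_3\Delta^{(\beta_2-1)/\beta_1}$ for some $c_3>0$ and all small $\Delta$. The exponent tends to $2-\nu$ as $\beta_1,\beta_2\to1/(\nu-1)$. ∎

## 7 Counterexamples above the threshold

*Proof of Theorem 2.5 and of the second part of Corollary 3.1.* Consider the game
$$\bar A_i(t)=-(t_1-\tfrac12)^2\ \ (i\le N),\qquad \bar B_1(t)=-|t-e_1|^2,\qquad \bar B_i(t)=-|t|^2\ \ (i\ge2).$$
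Up to a term that does not depend on $t$, the follower's utility is $-|t-x_1e_1|^2$.

Let $\eta=10^{-4}$. Let $\mathcal U$ be the set of games whose coordinates, together with their gradients and Hessians, are uniformly within $\eta$ of those of $(\bar A,\bar B)$. For $\nu>2$, the Matérn game is a centred Gaussian element of $C^2(Q,\mathbb R^{2N})$ whose Cameron–Martin space contains the polynomials. By (F3), $\mathcal U$ has positive probability.

Take a game in $\mathcal U$ with $S_F=Q$. Every function $u_F(x,\cdot)$ is strictly concave, so the best reply is unique. It lies within $\sqrt{2\eta}<0.015$ of $x_1e_1$. Thus every pure commitment pays less than $-0.2$, while any commitment with $x_1=\frac12$ pays more than $-0.01$. The SSE is therefore impure and stable.

Now let $d=1$ and $S_F=\{0,1/M,\dots,1\}$ with $M\ge100$. By strict concavity, the best replies consist of one grid point or two adjacent ones, within $1/M$ of the continuous maximizer. They are thus within $0.025$ of $x_1$, and the same payoff bounds apply. The SSE is impure. Since $u_L$ is $2$-Lipschitz in $t$, its gap is at most $2/M$.

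Finally, take $S_F=Q$ and $U=-1/16$. The sets $\{B_i\ge U\}$ are nonempty, and each is contained in $\{|t_1-\frac12|>0.2\}$. A satisficing follower always replies in their union. Hence
$$\mathcal H(u_L,\widetilde u_F)<-0.03<-0.01<\mathcal H(u_L,u_F),$$
and (1) fails. ∎

The proof of impurity for $S_F=Q$ used only uniform closeness to $(\bar A,\bar B)$. That event has positive probability in the Matérn game for every $\nu$. So the second alternative of Theorem 2.4 does occur.

## 8 Conclusion

For Matérn games in which the follower chooses from an interval, the pure-or-unstable dichotomy has its threshold at two derivatives. Below it, an impure optimum almost surely sits at a harmful tie, and the gap stays bounded away from zero in probability as the action set is refined. Above it, there is a positive probability that the instability of the finite approximations disappears in the limit.

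Two cases remain unsettled: the critical value $\nu=2$, and the range $3/2\le\nu<2$ when both $N\ge3$ and $d\ge2$. The best exponent in Theorem 2.6 is determined here only for the linear game.

## References

[1] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35 (2006).

[2] J. Bertoin. The inviscid Burgers equation with Brownian initial velocity. *Comm. Math. Phys.* 193 (1998).

[3] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

[4] W. Rudin. *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987. (Chapter 7 contains the maximal inequality used in Lemma 5.1.)

[5] K. Bulinski, L. White and H. Nguyen. Pure or unstable: a generic dichotomy for strong Stackelberg commitments. arXiv:2606.17415 (2026).

[6] S. Callander. Searching and learning by trial and error. *Amer. Econ. Rev.* 101 (2011).

[7] V. Conitzer and T. Sandholm. Computing the optimal strategy to commit to. *Proc. ACM EC* (2006).

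[8] H. Th. Jongen and V. Shikhman. Bilevel optimization: on the structure of the feasible set. *Math. Program.* 136 (2012).

[9] E. Kamenica and X. Lin. Commitment and randomization in communication. arXiv:2410.17503.

[10] J. A. Mirrlees. The theory of moral hazard and unobservable behaviour: Part I. *Rev. Econ. Stud.* 66 (1999).

[11] G. Molchan. The inviscid Burgers equation with fractional Brownian initial data: the dimension of regular Lagrangian points. *J. Stat. Phys.* 167 (2017).

[12] K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7 (1987).

[13] V. Muthukumar and A. Sahai. Robust commitments and partial reputation. arXiv:1905.11555 (2019).

[14] Ya. G. Sinai. Statistics of shocks in solutions of inviscid Burgers equation. *Comm. Math. Phys.* 148 (1992).

[15] A. van der Vaart and H. van Zanten. Information rates of nonparametric Gaussian process methods. *J. Mach. Learn. Res.* 12 (2011).

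[16] B. von Stengel and S. Zamir. Leadership games with convex strategy sets. *Games Econ. Behav.* 69 (2010).

[17] L. B. White, D. D. Nguyen and H. X. Nguyen. Satisfaction and regret in Stackelberg games. arXiv:2408.11340 (2024).
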